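# SECOND-ORDER CARISTI-LIKE CONDITIONS, CONTINUOUS SELECTIONS OF MINIMIZERS, AND IMPLICIT FUNCTIONS AT ABNORMAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative continuous functions on 2-uniformly smooth Banach spaces are considered. A second-order Caristi-like condition is introduced: near each point where the function is positive, it either decreases in one direction or is strongly concave in $m+1$ directions, at rates given by a nondecreasing gauge with summable reciprocal. Under this condition, every continuous family of points indexed by a locally compact separable metric space of dimension at most $m$ can be corrected to a continuous family of minimizers, with an error bound independent of $m$. Neither a Palais–Smale condition nor uniform continuity of derivatives is assumed. It follows that the set of minimizers is $(m-1)$-connected and locally $(m-1)$-connected, and this is sharp. If the space is separable and one gauge serves for all $m$, this set is a retract of the space. A global implicit function theorem is derived for smooth maps into a Hilbert space whose singularities satisfy a uniform index condition.

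**Key words.** Caristi-like condition, continuous selection, Morse index, abnormal point, global implicit function theorem

**AMS subject classifications.** 58E30, 49K27, 47J07, 54C65

## 1. Introduction

The variational principles of Ekeland and of Bishop and Phelps allow completeness to take the place of compactness. They imply that a function attains its minimum if it can be decreased fast enough from every nonminimal point (see [5]). Arutyunov and Zhukovskiy adapted this fact to smooth functions. Let $\mathcal K$ be the set of nondecreasing functions $k:(0,\infty)\to(0,\infty)$ such that $1/k$ is summable near zero, and put
$$D_k(u)=\int_0^u\frac{d\tau}{k(\tau)}.$$

**THEOREM 1.1** (see [8, Theorem 2.2]). *Let $(X,\rho)$ be a complete metric space, let $U:X\to[0,\infty)$ be lower semicontinuous, and let $k\in\mathcal K$. Suppose that whenever $U(x)>0$ there is $x'\ne x$ with $U(x')+k(U(x))\rho(x,x')\le U(x)$. Then for each $x_0$ there is $\bar x$ with $U(\bar x)=0$ and $\rho(x_0,\bar x)\le D_k(U(x_0))$.*

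The hypothesis is called the generalized Caristi-like condition (CLC). For a differentiable function on a Banach space, it follows from
$$\|U'(x)\|>k(U(x))\quad\text{whenever } U(x)>0 \tag{1.1}$$
(see [8, Corollary 3.2]). A typical application is the solution of an equation $F(x)=y$ by means of $U(x)=\|F(x)-y\|$.

One usually wants more than one solution for one $y$. Can $\bar x$ be chosen continuously in $x_0$ and $y$? What does the solution set look like? The generalized CLC cannot answer these questions, since the distance to an arbitrary nonempty closed set satisfies it with $k\equiv1/2$. For $C^1$ functions, (1.1) does answer them, because one can follow a descent flow. This is Łojasiewicz's argument (see [18], and [9] for global inverse functions). However, (1.1) forbids all critical points other than minimizers, and so it fails for equations with abnormal points, where $F'(x)$ is not surjective.

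A simple example shows what to expect. Let $F(a,b)=|a|^2-|b|^2$ with $a,b\in\mathbb R^{m+1}$. For $y\neq0$, the origin is a critical point of $|F-y|$ of index $m+1$. The solution set is homotopy equivalent to the $m$-sphere, so topological obstructions first appear for families with $m+1$ parameters.

We prove that this is a general law. Suppose that $X$ is 2-uniformly smooth, that $U$ is $C^2$ where it is positive, and that wherever (1.1) fails, $U''(x)$ is below $-k(U(x))^2/U(x)$ on some $(m+1)$-dimensional subspace. Then the point $\bar x$ of Theorem 1.1 can be chosen continuously along every $m$-parameter family, and the estimate loses only a factor that depends on $X$. The function may also depend on the parameters. Its saddle points may be degenerate, may form noncompact sets, and may accumulate at the minimizers.

Let us describe the closest earlier work. Alternatives of the type "large gradient or negative curvature" are known as strict saddle conditions [15]. The Borwein–Preiss principle [12] and the principle of [6] give second-order conditions for minimizing sequences, which corresponds to $m=0$. The parametric Borwein–Preiss principle [16] assumes convexity. Michael's selection theorem [20] assumes the connectivity properties that are derived here. Index bounds at min-max levels were obtained under compactness assumptions in [19], and for Palais–Smale sequences, under Hölder continuity of the second derivative, in [13, 11]. For abnormal equations, [2, 3, 7, 14] contain index conditions, openness theorems, and Hölder estimates. Local implicit functions are constructed in [4], and the homology of the solution sets of quadratic systems is studied in [1].

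The main theorem is proved in section 2. Section 3 treats differentiable functions, section 4 the topology of the set of minimizers, and section 5 the sharpness of the results. Section 6 contains applications to equations.

## 2. Second-order Caristi-like condition and continuous selection of minimizers

Unless stated otherwise, $X$ is a real Banach space that is 2-uniformly smooth, i.e., for some $S\ge1$,
$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2S\|h\|^2\quad\forall\,x,h\in X. \tag{2.1}$$
One can take $S=1$ in a Hilbert space and $S=p-1$ in $L^p$, $2\le p<\infty$ (see [10]).

For a metric space $(T,\rho_T)$, we give $T\times X$ the metric $\rho=(\rho_T^2+\|\cdot\|^2)^{1/2}$. Open balls are denoted by $B(z,\delta)$. For $z=(t,x)$ and $h\in X$, we write $z+h=(t,x+h)$.

Let $\Phi:T\times X\to\mathbb R$ be continuous. We say that $\Phi$ *decreases at $\bar z$ with rate $a$* if there are a unit vector $e\in X$ and $\delta>0$ such that
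$$\Phi(z+se)\le\Phi(z)-as\quad\forall\,z\in B(\bar z,\delta),\ s\in[0,\delta]. \tag{2.2}$$
We say that $\Phi$ is *$b$-concave at $\bar z$ in $d$ directions* if there are a $d$-dimensional subspace $V\subset X$ and $\delta>0$ such that
$$\Phi(z+h)+\Phi(z-h)-2\Phi(z)\le-b\|h\|^2\quad\forall\,z\in B(\bar z,\delta),\ h\in V,\ \|h\|\le\delta. \tag{2.3}$$
No uniformity of $e$, $V$, or $\delta$ in $\bar z$ is required. Functions on $X$ correspond to a one-point space $T$.

**DEFINITION 2.1.** *Let $m\in\{0,1,\dots,\infty\}$, let $k\in\mathcal K$, and let $U:T\times X\to[0,\infty)$ be continuous. Let $z$ be a point with $u=U(z)>0$. The function $U$ satisfies the $m$-CLC with $k$ at $z$ if it decreases at $z$ with rate $k(u)$, or if, for every finite $d\le m$, it is $k(u)^2/u$-concave at $z$ in $d+1$ directions. If this holds wherever $U>0$, we say that $U$ satisfies the $m$-CLC with $k$.*

A metric space is called *$m$-admissible* if it is locally compact and separable, and each of its compact subsets has finite covering dimension not exceeding $m$. Thus $\mathbb R^m$ is $m$-admissible, and every countable locally finite polyhedron is $\infty$-admissible.

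**THEOREM 2.2.** *Let $X$ satisfy* (2.1), *let $T$ be $m$-admissible, and let $k\in\mathcal K$. Let $U:T\times X\to[0,\infty)$ and $f:T\to X$ be continuous, and put*
$$\Lambda(t)=12\sqrt S\,D_k\big(U(t,f(t))\big).$$
*Assume that $U$ satisfies the $m$-CLC with $k$ at every point $(t,x)$ with $U(t,x)>0$ and $\|x-f(t)\|\le\Lambda(t)$. Then there is a continuous map $g:T\to X$ such that*
$$U(t,g(t))=0,\qquad\|g(t)-f(t)\|\le\Lambda(t)\quad\forall\,t\in T.$$

In particular, $g(t)=f(t)$ wherever $U(t,f(t))=0$.

The difficulty is that the local improvements provided by (2.2) and (2.3) have no uniform size, so iterating them need not give a convergent process. The following lemma overcomes this by concentrating a supposed obstruction at one point. Its proof borrows the summation of quadratic perturbations from [12] and the idea of general position in a negative subspace from [19, 13].

**LEMMA 2.3.** *Let $T$ be a compact metric space with $\dim T\le d<\infty$, and let $T_0\subset T$ be closed. Let $W:T\times X\to\mathbb R$ be continuous, with $W(t,0)<1$ on $T$ and $W(t,0)<0$ on $T_0$. Assume that at every $(t,x)$ with $\|x\|<1$ and $0\le W(t,x)<1$, the function $W$ either decreases with some rate $a>2$ or is $b$-concave in $d+1$ directions for some $b>2S$. Then there is a continuous $\xi:T\to X$ such that $\xi=0$ on $T_0$ and*
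$$\|\xi(t)\|<1,\qquad W(t,\xi(t))<0\quad\forall\,t\in T.$$

*Proof.* Let $\Gamma$ be the set of continuous maps from $T$ to the open unit ball that vanish on $T_0$. Denote the graph of $\xi\in\Gamma$ by $G(\xi)$. Call a continuous function on $T\times X$ *solvable* if it is negative on $G(\xi)$ for some $\xi\in\Gamma$. Since graphs are compact, a uniform limit of unsolvable functions is unsolvable. Suppose that $W$ is unsolvable.

*Step 1. Construction of a perturbation.* Choose positive numbers $\eta_j,\kappa_j$, $j\ge0$, such that, with $r_j=\sqrt{\eta_j/\kappa_j}$,
$$\eta_0>\max_tW(t,0),\qquad\sum\eta_j<1,\qquad\sum\kappa_j<1,\qquad\sum r_j<1.$$
To do so, take $\eta_0<\kappa_0<1$, then the remaining $\kappa_j$, and then the remaining $\eta_j$ small enough.

Starting from $W_0=W$ and $\xi_0=0$, we construct unsolvable functions $W_j$ and maps $\xi_j\in\Gamma$ with $W_j<\eta_j$ on $G(\xi_j)$. Given $W_j$ and $\xi_j$, the set
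$$A_j=G(\xi_j)\cap\{W_j\ge0\}$$
is nonempty and compact. Hence there are $a_1,\dots,a_N\in A_j$ with $\max_i(\eta_j-\kappa_j\rho(\cdot,a_i)^2)>W_j$ on $A_j$. For $s\in[0,\eta_j]^N$, put
$$Q_s=\max_i\big(s_i-\kappa_j\rho(\cdot,a_i)^2\big)_+.$$
The function $W_j-Q_s$ is unsolvable for $s=0$. For $s=(\eta_j,\dots,\eta_j)$ it is negative on $G(\xi_j)$.

Join these two values of $s$ by raising the coordinates one after another. By the closedness noted above, there is a last point $s^*$ of this path at which $W_j-Q_s$ is unsolvable. Let $i$ be the coordinate that grows immediately after $s^*$, and set
$$P_j=Q_{s^*},\qquad W_{j+1}=W_j-P_j,\qquad z_j=a_i.$$
Take a later point $s$ of the path that differs from $s^*$ only in coordinate $i$, and by at most $\eta_{j+1}$. Choose $\xi_{j+1}\in\Gamma$ with $W_j-Q_s<0$ on $G(\xi_{j+1})$. We have $0\le Q_s-P_j\le\eta_{j+1}$, and $Q_s=P_j$ outside $B(z_j,r_j)$. Therefore
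$$W_{j+1}<\eta_{j+1}\ \text{ on }G(\xi_{j+1}),\qquad A_{j+1}\subset B(z_j,r_j). \tag{2.4}$$

*Step 2. Passage to the limit.* Since $z_{j+1}\in A_{j+1}$, the points $z_j$ converge to some $\bar z=(\bar t,\bar x)$, and $\|\bar x\|\le\sum r_j<1$. Put $P=\sum P_j$ and $\Phi=W-P$. The series converges uniformly, $0\le P<1$, and $\Phi$ is unsolvable. From $0\le W_j(z_j)<\eta_j$ we get $\Phi(\bar z)=0$, so $0\le W(\bar z)<1$. Since $\Phi\le W_j$, relation (2.4) gives
$$\forall\,r,\varepsilon>0\ \ \exists\,\xi\in\Gamma:\quad\Phi<\varepsilon\ \text{ on }G(\xi),\quad\Phi<0\ \text{ on }G(\xi)\setminus B(\bar z,r). \tag{2.5}$$

The function $P_j$ is Lipschitz with constant $2\sqrt{\eta_j\kappa_j}\le\eta_j+\kappa_j$, so $P$ is 2-Lipschitz. A common lower bound for second differences is inherited by a maximum of functions. Hence (2.1) yields
$$P(z+h)+P(z-h)-2P(z)\ge-2S\|h\|^2.$$
Consequently, $\Phi$ satisfies at $\bar z$ either (2.2) with some $a>0$, or (2.3) with some $b>0$ and $\dim V=d+1$. Fix $r>0$ with $3r\le\delta$ and $\|\bar x\|+2r<1$.

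For a number $\varepsilon>0$ specified below, take $\xi$ from (2.5) and write $z(t)=(t,\xi(t))$. The compact set $K=\{t:\Phi(z(t))\ge0\}$ lies in the open set $O=\{t\notin T_0:z(t)\in B(\bar z,r)\}$. Choose a continuous $\psi:T\to[0,1]$ that equals 1 near $K$ and has support $L\subset O$.

*Step 3. Removal of the obstruction.* In case (2.2), take $\varepsilon=ar$. Then $\xi+r\psi e\in\Gamma$, and $\Phi$ is negative on its graph. This is a contradiction.

In case (2.3), give $V$ a Euclidean norm $|\cdot|\ge\|\cdot\|$. There is $c>0$ such that, for every $z\in B(\bar z,r)$, the continuous function $v\mapsto\Phi(z+v)+c|v|^2$ is midpoint concave, and hence concave, on $\{v\in V:|v|<2r\}$. Take $\varepsilon=cr^2/2$. By compactness, there is $\tau\in(0,\varepsilon)$ such that $\Phi(z(t))<-\tau$ whenever $\psi(t)<1$.

Let $t_0\in L$, and let $q_0\in V$ be a supergradient at zero of the concave function associated with $z(t_0)$. By compactness of balls in $V$, the inequality
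$$\Phi(z(t)+v)<\Phi(z(t))+\langle q,v\rangle-c|v|^2+\tau\quad\forall\,v\in V,\ |v|\le r, \tag{2.6}$$
holds for all $t$ near $t_0$ and all $q$ near $q_0$.

Since $\dim L\le d$, these neighborhoods of the points $t_0$ have a finite open refinement $\{O_l\}$ covering $L$ in which each point belongs to at most $d+1$ sets. Choose $q_l\in V$ so that (2.6) holds with $q=q_l$ on $O_l$. Each $q_l$ may vary in an open subset of $V$, so we can make every collection of at most $d+1$ of them linearly independent. Let $\{\varphi_l\}$ be a subordinate partition of unity on $L$. Then $q(t)=\sum\varphi_l(t)q_l$ never vanishes, and (2.6) holds with $q=q(t)$. Put
$$\tilde\xi=\xi-r\psi\,q/|q|\ \text{ on }L,\qquad\tilde\xi=\xi\ \text{ elsewhere}.$$
Then $\tilde\xi\in\Gamma$, and on $L$ we have
$$\Phi(t,\tilde\xi(t))<\Phi(z(t))-cr^2\psi(t)^2+\tau.$$
If $\psi(t)=1$, the right-hand side is less than $\varepsilon-2\varepsilon+\tau<0$. If $\psi(t)<1$, it is negative by the choice of $\tau$. Outside $L$ we already have $\Phi(z(t))<0$. Thus $\Phi$ is solvable, a contradiction. ∎

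*Proof of Theorem 2.2.* Put $D=D_k$, $\omega(t)=U(t,f(t))$, and $T_+=\{\omega>0\}$. On $T_+$, define the positive continuous functions
$$u_j=2^{1-j}\omega,\qquad\lambda_j=6\sqrt S\,\big(D(u_j/2)-D(u_j/4)\big),\qquad j\ge0.$$
Since $k$ is nondecreasing,
$$\lambda_j\ge\frac{3\sqrt S\,u_j}{2k(u_j/2)},\qquad\sum_{l\ge j}2\lambda_l=12\sqrt S\,D(2^{-j}\omega). \tag{2.7}$$
Starting from $f_0=f$, we construct continuous maps $f_j:T_+\to X$ with
$$U(t,f_j(t))<u_j(t),\qquad\|f_{j+1}(t)-f_j(t)\|\le2\lambda_j(t). \tag{2.8}$$

Let $f_j$ be given, and write $u=u_j$, $\lambda=\lambda_j$. The space $T_+$ is locally compact and separable, so it has a proper continuous function $\nu:T_+\to[0,\infty)$. For $i\ge-1$, put
$$\theta_i=\frac u2\big(1+\min\{1,(\nu-i)_+\}\big).$$
Then $\theta_{-1}=u$, $\theta_i=u/2$ where $\nu\le i$, and $\theta_i=\theta_{i-1}$ outside $\{i-1<\nu<i+1\}$.

We modify $\tilde f=f_j$ successively for $i=0,1,\dots$, so that $U(t,\tilde f(t))<\theta_i(t)$ after step $i$. At step $i$, consider the compact set $K_i=\{i-1\le\nu\le i+1\}$, its subset $T_0=\{\nu=i\pm1\}$, and the function
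$$W(t,x)=\frac2{u(t)}\Big(U\big(t,\tilde f(t)+\lambda(t)x\big)-\theta_i(t)\Big).$$
We have $W(t,0)<1$ on $K_i$ and $W(t,0)<0$ on $T_0$.

Let $t\in K_i$, $\|x\|<1$, and $0\le W(t,x)<1$. Among the earlier steps, only step $i-1$ can have changed $\tilde f(t)$, and by less than $\lambda(t)$. By (2.7) and (2.8), the point $\tilde f(t)+\lambda(t)x$ is therefore within $\Lambda(t)$ of $f(t)$. The value $v$ of $U$ at this point lies in $[u/2,3u/2)$. Hence the $m$-CLC holds there, and (2.7) gives
$$\frac{2\lambda}{u}\,k(v)\ge3,\qquad\frac{2\lambda^2}{u}\cdot\frac{k(v)^2}{v}\ge3S.$$
By continuity of $u$, $\lambda$, and $\tilde f$, the function $W$ either decreases at $(t,x)$ with rate $5/2$ or is $5S/2$-concave there in $\dim K_i+1$ directions. Take $\xi$ from Lemma 2.3 and replace $\tilde f$ by $\tilde f+\lambda\xi$ on $K_i$. The new map is continuous because $\xi=0$ on $T_0$.

These modifications are locally finite, and each value is changed at most twice. The resulting map $f_{j+1}$ satisfies (2.8).

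By (2.7) and (2.8), the maps $f_j$ converge locally uniformly on $T_+$ to a map $g$ with $U(t,g(t))=0$ and $\|g-f\|\le\Lambda$. Put $g=f$ outside $T_+$. This extension is continuous, because $\Lambda$ is continuous and vanishes there. ∎

## 3. Second-order Caristi-like condition for differentiable functions

Primes denote derivatives in $x$. A continuous map $F$ from an open subset of $T\times X$ to a Banach space is called *weakly $C^2$* if it is twice Gâteaux differentiable in $x$, and $F'(z)h$ and $F''(z)[h,h']$ are continuous in $z$ for all fixed $h,h'$. Continuity of the derivatives in the operator norm is not required. We say that a quadratic form $A$ is *below $-b$ on $V$* if $A[h,h]<-b\|h\|^2$ for all nonzero $h\in V$.

**PROPOSITION 3.1.** *Let $U$ be weakly $C^2$ near $z$, and let $u=U(z)>0$. Assume that either $\|U'(z)\|>k(u)$ or, for every finite $d\le m$, the form $U''(z)$ is below $-k(u)^2/u$ on some $(d+1)$-dimensional subspace $V$. Then $U$ satisfies the $m$-CLC with $k$ at $z$.*

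*Proof.* In the first case, take a unit vector $e$ with $U'(z)e<-k(u)$. This inequality persists near $z$, and integration gives (2.2). In the second case, the bound on $V$ persists near $z$, since $V$ is finite-dimensional. The second difference at a nearby point $z'$ equals $\int_{-1}^1(1-|s|)U''(z'+sh)[h,h]\,ds$, which gives (2.3). ∎

*Example* 3.2. Let $m$ be finite. Take a smooth radial function $\varphi$ on $\mathbb R^{m+1}$ that equals $(|w|-1)^2$ for $|w|\ge1/2$, has a nondegenerate local maximum at zero, and has no other critical point with $|w|<1$. There is $c>0$ such that $\varphi''$ is below $-c^2$ near zero and $|\varphi'|^2\ge2c^2\varphi$ elsewhere. For a positive sequence $(a_j)\in\ell_2$, put
$$U(x)=\sum_ja_j^2\,\varphi(x_j/a_j),\qquad x=(x_j)\in\ell_2(\mathbb R^{m+1}). \tag{3.1}$$
Since $\varphi''$ is bounded, dominated convergence shows that $U$ is weakly $C^2$. At any point, either $U''$ is below $-c^2$ on one of the blocks, or $\|U'\|^2\ge2c^2U$. Thus $U$ satisfies the $m$-CLC with $k(u)=c\sqrt u$.

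The function $U$ has saddle points at arbitrarily small positive levels. Its set of minimizers is an infinite product of $m$-spheres, which is neither $m$-connected nor locally $m$-connected. ∎

Assumption (2.1) cannot be dropped, even for the existence of one minimizer.

*Example* 3.3. Consider (3.1) with scalar blocks on $\ell_p$, $1\le p<2$, where $(a_j)\in\ell_2\setminus\ell_p$. Every $x\in\ell_p$ satisfies $\liminf|x_j|/a_j=0$. Hence $U(x)>0$, and for each finite $m$ the form $U''(x)$ is below $-c^2/(m+1)$ on the span of $m+1$ suitable coordinates. So the $m$-CLC holds with $k(u)=c\sqrt{u/(m+1)}$, but the infimum of $U$, which is zero, is not attained. ∎

## 4. Topological structure of the set of minimizers

Recall that a nonempty space $M$ is $(m-1)$-connected if every map of a sphere of dimension less than $m$ into $M$ extends to the ball. It is locally $(m-1)$-connected if each neighborhood of each point contains a smaller neighborhood of that point in which all such spheres bound balls in the larger one.

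**COROLLARY 4.1.** *Let $X$ satisfy* (2.1), *and let $U:X\to[0,\infty)$ satisfy the $m$-CLC with $k\in\mathcal K$. Then $M=\{U=0\}$ is nonempty, $(m-1)$-connected, and locally $(m-1)$-connected.*

*Proof.* Theorem 2.2 for a one-point space $T$ gives $M\ne\emptyset$. Given a map of a sphere of dimension less than $m$ into $M$, extend it by coning to a map $f$ of the ball into the convex hull of its image. Theorem 2.2 gives a map $g$ of the ball into $M$ that coincides with $f$ on the sphere.

If the sphere lies in $B(x_0,\delta)$ with $x_0\in M$, then
$$\|g-x_0\|\le\delta+12\sqrt S\,D_k\Big(\sup_{B(x_0,\delta)}U\Big).$$
The right-hand side tends to zero with $\delta$. ∎

Connectivity and local connectivity in all dimensions do not in general make a set a retract. We obtain a retraction because the constant in Theorem 2.2 is independent of the dimension.

**THEOREM 4.2.** *Let $X$ be separable and satisfy* (2.1), *and let $Y$ be a separable normed space. Let $U:Y\times X\to[0,\infty)$ satisfy the $\infty$-CLC with $k\in\mathcal K$ and be 1-Lipschitz in $y$. Then there is a continuous map $R:Y\times X\to X$ such that*
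$$U(y,R(y,x))=0,\qquad\|R(y,x)-x\|\le14\sqrt S\,D_k(U(y,x)).$$
*In particular, each set $\{x:U(y,x)=0\}$ is a retract of $X$.*

*Proof.* Write $D=D_k$. Cover $\Omega=\{U>0\}$ by open sets so small that any two points $z=(y,x)$ and $z'=(y',x')$ of the same set satisfy
$$\|x-x'\|+12\sqrt S\,D(U(z'))\le13\sqrt S\,D(U(z)),\qquad D(\|y-y'\|)\le\tfrac1{14}D(U(z)).$$
The set $\Omega$ is a separable absolute neighborhood retract. By Hanner's domination theorem [17], there are a countable locally finite polyhedron $T$ and continuous maps $\chi:\Omega\to T$ and $\iota:T\to\Omega$ such that $z$ and $\iota(\chi(z))$ always lie in a common set of the cover.

Write $\iota(t)=(\eta(t),f(t))$ and apply Theorem 2.2 to $U(\eta(t),x)$ and $f$. With the resulting map $g$, put $R_1=g\circ\chi$ on $\Omega$ and $R_1(y,x)=x$ elsewhere. The choice of the cover and the Lipschitz condition give
$$\|R_1(y,x)-x\|\le13\sqrt S\,D(U(y,x)),\qquad D\big(U(y,R_1(y,x))\big)\le\tfrac1{14}D(U(y,x)).$$
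The first inequality shows that $R_1$ is continuous everywhere. The iterates of $R_1(y,\cdot)$ converge locally uniformly in $(y,x)$. Their limit is the required map, since $13\sum_{j\ge0}14^{-j}=14$. ∎

## 5. Sharpness of the condition and of its consequences

First we show that the number $m+1$ of concave directions is dictated by the conclusion, when the latter is required at all levels.

**THEOREM 5.1.** *Let $X$ be a Hilbert space, let $m$ be finite, and let $U:X\to\mathbb R$ have a uniformly continuous second Fréchet derivative. The following are equivalent.*

(i) *There are $\alpha,\beta>0$ such that, at every $x$, either $\|U'(x)\|>\alpha$ or $U''(x)$ is below $-\beta$ on some $(m+1)$-dimensional subspace.*

(ii) *There is $C$ such that, for every compact metric space $T$ with $\dim T\le m$, every continuous $f:T\to X$, and every $c\in\mathbb R$, there is a continuous $g:T\to X$ with*
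$$U\circ g\le c,\qquad\|g-f\|\le C(\Delta+\sqrt\Delta),\quad\text{where }\Delta=(U\circ f-c)_+.$$

*Proof.* If (i) holds, apply Proposition 3.1 and Theorem 2.2 to $(U-c)_+$ with
$$k(u)=\min\{\alpha,\sqrt{\beta u}\},\qquad D_k(u)\le\frac u\alpha+2\sqrt{\frac u\beta}. \tag{5.1}$$

Suppose that (ii) holds and (i) fails. Then there are points $x_i$ with $\|U'(x_i)\|\le1/i$ such that the spectrum of $U''(x_i)$ in $(-\infty,-1/i)$ consists of at most $m$ eigenvalues, counted with multiplicity. Along a subsequence, each of these eigenvalues, taken in increasing order, either tends to zero or stays below $-b$ for a fixed $b>0$. Let $V_i$ be spanned by the eigenvectors of the latter kind; it may be zero. On $V_i^\perp$ we have $U''(x_i)\ge-o(1)$. Moreover,
$$\Big|U(x_i+h)-U(x_i)-\tfrac12U''(x_i)[h,h]\Big|\le\frac{\|h\|}i+\mu(\|h\|)\|h\|^2,$$
where $\mu$ is nondecreasing, independent of $i$, and $\mu(0+)=0$.

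Let $T$ be the closed ball of radius $r\le1$ in $V_i$, let $f(v)=x_i+v$, and let $c=U(x_i)-br^2/4$. For small $r$ and all sufficiently large $i$, we have $\Delta=0$ on $\partial T$ and $\Delta\le br^2/2$ on $T$. So the map $g$ from (ii) equals $f$ on $\partial T$, and $\|g-x_i\|\le C_1r$, with $C_1$ independent of $r$ and $i$. By Brouwer's theorem, $g(v)-x_i\in V_i^\perp$ for some $v\in T$. Hence
$$-\frac{br^2}4\ge U(g(v))-U(x_i)\ge-o(1)-\mu(C_1r)C_1^2r^2.$$
Letting $i\to\infty$, dividing by $r^2$, and letting $r\to0$ gives a contradiction. ∎

Next we show that, among finite homotopy types, Corollary 4.1 gives the only restriction on the set of minimizers.

**PROPOSITION 5.2.** *Let $m$ be finite, and let $K$ be a nonempty finite $(m-1)$-connected polyhedron. For large $N$, there is a function $U:\mathbb R^N\to[0,\infty)$, smooth where it is positive, that satisfies the $m$-CLC with $k(u)=c\sqrt u$ for some $c>0$ and whose zero set is homotopy equivalent to $K$.*

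*Proof.* Embed $K$ in $\mathbb R^N$ with $N\ge\dim K+m+4$. Let $M$ be a compact smooth regular neighborhood of $K$, let $B$ be a closed ball containing $M$ in its interior, and put $Z=B\setminus\operatorname{int}M$. The pair $(B,M)$ is $m$-connected. By general position, so is $(B\setminus K,M\setminus K)$, and hence so is $(Z,\partial M)$.

Wall's theorem [22] states that if an $N$-dimensional compact connected cobordism is $m$-connected relative to its lower boundary and $m\le N-4$, then it has a handle decomposition without handles of index at most $m$. Thus there is a Morse function $w:Z\to[0,1]$ with regular levels $w^{-1}(0)=\partial M$ and $w^{-1}(1)=\partial B$, all of whose critical points have index greater than $m$.

Continue $w$ outside $B$, without critical points, so that $w(x)=|x|$ for large $|x|$. Put $U=0$ on $M$ and $U=w^2$ elsewhere. Near each of the finitely many critical points of $w$, the form $U''$ is uniformly negative on an $(m+1)$-dimensional subspace. At all other points outside $M$, the ratio $|U'|/\sqrt U=2|w'|$ is bounded away from zero. Proposition 3.1 completes the proof. ∎

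We do not determine which spaces occur as sets of minimizers up to homeomorphism.

## 6. Some applications to equations with abnormal points

### 6.1. A global implicit function theorem

Let $Y$ be a Hilbert space, let $F:T\times X\to Y$ be weakly $C^2$, and let $\alpha\in(0,\infty]$ and $\beta>0$. We say that $F$ satisfies *condition $(A_m)$ at $z$* if, for every unit vector $p\in Y$, either $\|F'(z)^*p\|>\alpha$ or, for every finite $d\le m$, there is a subspace $V\subset X$ such that
$$\dim V=d+1,\qquad F'(z)V\subset\mathbb Rp,\qquad\langle p,F''(z)\rangle\ \text{is below}\ -\beta\ \text{on }V. \tag{6.1}$$

For $Y=\mathbb R^n$, the inclusion in (6.1) amounts to $n-1$ linear equations. It is therefore enough that $\langle p,F''(z)\rangle$ be below $-\beta$ on some subspace of dimension $n+m$.

**THEOREM 6.1.** *Let $X$ satisfy* (2.1), *let $T$ be $m$-admissible, and let a weakly $C^2$ map $F:T\times X\to Y$ satisfy $(A_m)$ everywhere, with the same $\alpha$ and $\beta$. Then for every continuous $f:T\to X$ there is a continuous $g:T\to X$ such that*
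$$F(t,g(t))=0,\qquad\|g(t)-f(t)\|\le12\sqrt S\left(\frac{\Delta(t)}\alpha+2\sqrt{\frac{\Delta(t)}\beta}\right),$$
*where $\Delta(t)=\|F(t,f(t))\|$.*

*Proof.* Put $U=\|F\|$. Where $F\ne0$, set $p=F/\|F\|$. Then
$$U'h=\langle p,F'h\rangle,\qquad U''[h,h]=\langle p,F''[h,h]\rangle+\frac{\|F'h\|^2-\langle p,F'h\rangle^2}{\|F\|}.$$
The last term vanishes on the subspace in (6.1). By Proposition 3.1, $U$ satisfies the $m$-CLC with the function (5.1). It remains to apply Theorem 2.2. ∎

**COROLLARY 6.2.** *Let $X$ satisfy* (2.1), *and let a weakly $C^2$ map $F:X\to Y$ satisfy $(A_m)$ everywhere, with the same $\alpha$ and $\beta$. Then $F$ is surjective, and its fibers are $(m-1)$-connected and locally $(m-1)$-connected. If $Y=\mathbb R^n$ and $n\le m$, then $F$ has a continuous right inverse on all of $\mathbb R^n$.*

*Proof.* Apply Corollary 4.1 to $\|F(x)-y\|$. For the last assertion, apply Theorem 6.1 to $F(x)-t$ with $T=\mathbb R^n$. ∎

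The quadratic function from the introduction satisfies $(A_m)$, and its nonzero fibers are not $m$-connected.

### 6.2. Singularities of infinite index

For $m=\infty$, the map behaves topologically much like a surjective linear operator.

**THEOREM 6.3.** *In Corollary 6.2, let $m=\infty$, and let $X$ and $Y$ be separable.*

(a) *There is a continuous map $R:Y\times X\to X$ such that, with $k$ from* (5.1),
$$F(R(y,x))=y,\qquad\|R(y,x)-x\|\le14\sqrt S\,D_k(\|F(x)-y\|).$$
*In particular, $F$ is a Hurewicz fibration with a continuous right inverse, and its fibers are retracts of $X$.*

(b) *If, moreover, $X=\ell_2$, $Y=\mathbb R^n$, and $F'$ is continuous in the operator norm, then every fiber of $F$ is homeomorphic to $\ell_2$.*

*Proof.* For (a), apply Theorem 4.2 to $\|F(x)-y\|$. Since $R(F(x),x)=x$, a homotopy $y_s$ with initial lift $f$ has the lift $R(y_s,f)$.

For (b), we use Toruńczyk's theorem [21]. It states that a complete separable metric absolute retract $M$ is homeomorphic to $\ell_2$ if the following holds. For every open cover $\mathcal U$ of $M$ and every continuous map $f$ from the disjoint union of the cubes $I^j$, $j\ge1$, to $M$, there is a continuous $\mathcal U$-close map $g$ such that the sets $g(I^j)$ form a discrete family.

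By (a), the fiber $M=F^{-1}(y)$ is an absolute retract. Fix $\mathcal U$ and $f$. We may assume that $\alpha<\infty$. For $x\in M$, let $2\varepsilon(x)$ be the supremum of the radii $r\le1$ for which $B(x,r)\cap M$ lies in a member of $\mathcal U$ and the oscillation of $F'$ on $B(x,r)$ is less than $\alpha/4$. The function $\varepsilon$ is positive and 1-Lipschitz. Let $D$ be the function $D_k$ of (5.1) with $\alpha/2$ in place of $\alpha$. Define a continuous function $\sigma>0$ on the cubes by
$$\sigma(t)+12D(\alpha\sigma(t)/2)=\varepsilon(f(t)).$$

Suppose that $g$ is defined on $I^1,\dots,I^{j-1}$. By compactness, a vector $e$ sufficiently far along the standard basis satisfies $|F'(f(t))e|<\alpha/4$ on $I^j$ and
$$|\langle e,w\rangle|\le\tfrac14\min_{I^j}\sigma\quad\forall\,w\in f(I^j)\cup g(I^1)\cup\dots\cup g(I^{j-1}).$$
Then $|F'(x)e|<\alpha/2$ whenever $\|x-f(t)\|\le\varepsilon(f(t))$ and $t\in I^j$. At such points $x$, the restriction of $F$ to $x+e^\perp$ satisfies $(A_\infty)$ with $\alpha/2$ and $\beta$. Also, $|F(f(t)+\sigma(t)e)-y|\le\alpha\sigma(t)/2$.

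Apply Theorem 2.2 in $e^\perp$ to $|F(f(t)+\sigma(t)e+w)-y|$, with initial map $w=0$. We obtain a continuous map
$$g(t)=f(t)+\sigma(t)e+w(t)\in M,\qquad w(t)\perp e,\qquad\|g(t)-f(t)\|\le\varepsilon(f(t)).$$
Thus $g$ is $\mathcal U$-close to $f$. Taking scalar products with $e$ shows that $g(t)$ is at distance at least $\sigma(t)/2$ from all earlier images.

Since $\varepsilon(g(t))\le2\varepsilon(f(t))$, the number $\sigma(t)$ is bounded away from zero when $g(t)$ is near a fixed point of $M$. Hence a small neighborhood of that point meets at most one of the sets $g(I^j)$. ∎

*Example* 6.4. Let $A_1,\dots,A_n$ be bounded self-adjoint operators on $\ell_2$ such that every nontrivial linear combination of them has a negative point in its essential spectrum. Let $G:\ell_2\to\mathbb R^n$ be any $C^2$ map whose components have compact Hessians. No growth or smallness assumption is made on $G$. Put
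$$F(x)=\big(\langle A_ix,x\rangle\big)_{i=1}^n+G(x).$$
By continuity, the minimum of the essential spectrum of $\sum p_iA_i$ is at most some $-\beta<0$ for all unit vectors $p$. Compact perturbations preserve the essential spectrum, so $(A_\infty)$ holds with $\alpha=\infty$. Thus all fibers of $F$ are homeomorphic to $\ell_2$, and
$$\|R(y,x)-x\|\le28\sqrt{|F(x)-y|/\beta},$$
where $\beta$ is independent of $G$. ∎

### 6.3. A local theorem in an arbitrary Banach space

Let $F$ be a smooth map into $\mathbb R^n$ whose derivative at $x_0$ has corank $r$. It is known that $F$ is open at $x_0$ if, for every nonzero $p\perp\operatorname{Im}F'(x_0)$, the form $\langle p,F''(x_0)\rangle$ has index at least $r$ on $\ker F'(x_0)$ (see [2, Chapter 20] and compare [3]). We show that each additional unit of index allows one more parameter.

**THEOREM 6.5.** *Let $X$ be any Banach space, let $m$ be finite, and let $F:X\to\mathbb R^n$ be $C^2$. Let $L=\operatorname{Im}F'(x_0)$ have codimension $r\ge1$. Assume that, for every nonzero $p\perp L$, the form $\langle p,F''(x_0)\rangle$ is negative definite on some $(r+m)$-dimensional subspace of $\ker F'(x_0)$. Then there are $\delta,C>0$ with the following property. For every $m$-admissible $T$ and all continuous maps $f:T\to B(x_0,\delta)$ and $y:T\to B(F(x_0),\delta)$, there is a continuous $g:T\to X$ such that*
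$$F(g(t))=y(t),\qquad\|g(t)-f(t)\|\le C\,|F(f(t))-y(t)|^{1/2}.$$

*Proof.* Fix a linear right inverse $J:L\to X$ of $F'(x_0)$ and a unit vector $p_0\in\mathbb R^n$. If $p_0\notin L^\perp$, there is $h\in X$ such that $|\langle p,F'(x)h\rangle|>1$ for all $(x,p)$ near $(x_0,p_0)$.

If $p_0\in L^\perp$, let $V_0$ be the subspace given by the assumption, and put $Z=L^\perp\cap p_0^\perp$. For $p$ near $p_0$, we have $\mathbb R^n=L\oplus Z\oplus\mathbb Rp$. Let $\pi_p$ be the corresponding projection onto $L$. As $(x,p)\to(x_0,p_0)$, the linear map
$$h\mapsto h-J\big(\pi_pF'(x)J\big)^{-1}\pi_pF'(x)h,\qquad h\in V_0,$$
tends to the inclusion of $V_0$. Hence, for $(x,p)$ near $(x_0,p_0)$, its image is an $(r+m)$-dimensional subspace of $V_0+JL$ on which $\langle p,F''(x)\rangle$ is uniformly negative and $\pi_pF'(x)=0$. Requiring the $Z$-component of $F'(x)h$ to vanish imposes $r-1$ equations. This leaves a subspace satisfying (6.1) with $d=m$.

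Cover the unit sphere of $\mathbb R^n$ by finitely many of these neighborhoods. We obtain a finite-dimensional subspace $E\subset X$, which we give a Euclidean norm, and numbers $\alpha,\beta,\delta_0>0$ such that the restriction of $F$ to $x+E$ satisfies $(A_m)$ at $x$ whenever $\|x-x_0\|<\delta_0$.

Apply Theorem 2.2 in $E$ to $U(t,w)=|F(f(t)+w)-y(t)|$, with initial map $w=0$ and the function (5.1). If $\delta$ is small, all the points $f(t)+w$ at which the $m$-CLC is required lie in $B(x_0,\delta_0)$. There it holds by the computation in the proof of Theorem 6.1. The estimate follows from (5.1). ∎
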